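\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vect}{\mathsf{vec}}

\begin{document}

\title{\bf Backward error analysis for the indefinite linear least squares problem without fixed-point theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} For an indefinite least squares problem with a unique solution, Diao and Zhou proved that the normwise backward error $\mu$ and its linearization estimate $\bar\mu$ satisfy $\frac{2}{1+\sqrt2}\bar\mu\le\mu\le2\bar\mu$, provided that $\bar\mu$ is below an explicit threshold. Their proof rests on Brouwer's fixed-point theorem. We prove the same bounds, under the same assumption, by solving one linear system and one quadratic equation in a single real unknown. No topology and no iteration are needed, and the proof gives in closed form an admissible perturbation of norm at most $2\bar\mu$. The same construction gives $\mu\le\frac{4}{\sqrt3}\bar\mu$ under a weaker smallness assumption. A scalar example shows that the two constants of Diao and Zhou cannot be improved in general.
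\end{quote}

{\small {\bf Keywords:} Indefinite least squares; normwise backward error; linearization estimate; explicit perturbation; condition number.}

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$ with $m\ge n$, and let $\Sigma=\mathrm{diag}(I_p,-I_q)$ with $p+q=m$. The indefinite least squares (ILS) problem is
\begin{equation}\label{eq:ILS}
\mbox{ILS}:\qquad \min_x\,(b-Ax)^\top\Sigma(b-Ax),
\end{equation}
and its normal equations read
\begin{equation}\label{eq:normal}
A^\top\Sigma(b-Ax)=0 .
\end{equation}
Our standing assumption is that $A^\top\Sigma A$ is positive definite. Then the minimizer is unique and $A$ has rank $n$. The case $q=0$ is the ordinary least squares (LS) problem. Direct solvers for ILS can be found in \cite{BHP,CGS}.

The backward error $\mu$ of a computed solution $y$ is the size of the smallest change in $(A,b)$ after which $y$ satisfies \eqref{eq:normal}. For LS, Wald\'en, Karlson and Sun \cite{WKS} found a formula for $\mu$. The cheaper estimate of Karlson and Wald\'en \cite{KW} is always correct to within a factor $\sqrt2$ \cite{GJT}, and Hallman \cite{Hallman} recently gave a variational characterization. We know of no comparable formula when $pq>0$. A general substitute is the linearization estimate $\bar\mu$, obtained by discarding the quadratic term of the perturbed normal equations; see \cite{Chang,Grcar,LiuZhao}.

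Diao and Zhou \cite[Theorem 1]{DZ} justified this estimate for ILS. In the notation of Section~\ref{sec:back}, they proved that
\begin{equation}\label{eq:DZ}
4\eta\|J^\dagger\|\bar\mu<1\quad\Longrightarrow\quad
\frac{2}{1+\sqrt2}\,\bar\mu\le\mu\le2\bar\mu .
\end{equation}
The lower bound is a direct estimate. The upper bound is an existence statement, since one has to find a small solution of $n$ quadratic equations. It is derived from Brouwer's theorem in \cite{DZ}, and again in the extension to equality constraints \cite{DZ2}. One could use the contraction principle instead, as is classical for equations $x=a+B(x,x)$ with $B$ bilinear; see, e.g., \cite{Argyros}. That route needs an additional Lipschitz estimate and produces the perturbation as the limit of an iteration.

The objective of this paper is to prove \eqref{eq:DZ} by elementary algebra. We observe that the system is essentially nonlinear in only one scalar. Split a perturbation into the part that changes the residual and the part that does not. The first part contributes a quadratic term with a fixed direction. The second part acts only through its product with the new residual, and a longer residual can only make that action cheaper. We may therefore replace the new residual in this product by the shortest one possible. What remains is a linear system with one real parameter, and a quadratic equation for that parameter.

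If a fixed-point theorem is taken for granted, the earlier arguments take no more space than ours. The simplification lies in what has to be known. We use only that an injective square linear system is solvable and that a real polynomial of degree at most two vanishes between points where it has opposite signs. In particular, the perturbation can be written down.

Some ingredients are borrowed. The lower bound is proved as in \cite{DZ}. Splitting the perturbation along a vector and using rank-one maps of least norm are standard devices for LS \cite{WKS}. The reduced residual weight in \eqref{eq:u} below has an analogue in the secular equation for the LS backward error \cite{GJT}, \cite[Corollary 1]{Hallman}. We have not found the reduction of the indefinite problem to one scalar quadratic equation in the literature.

Section~\ref{sec:back} contains the proof of \eqref{eq:DZ} and two by-products. For completeness, Section~\ref{sec:cond} derives the condition number formula of \cite{DZ} from the same linearization. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

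\section{The backward error and its linearization estimate}\label{sec:back}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the induced norm of a linear map. Spaces of matrices carry the Frobenius norm $\|\cdot\|_F$. Fix $y\in\R^n$ and a weight $\theta>0$, and put $r=b-Ay$. A perturbation $Z=[\Delta A,\ \theta\Delta b]\in\R^{m\times(n+1)}$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
(A+\Delta A)^\top\Sigma\bigl(b+\Delta b-(A+\Delta A)y\bigr)=0 .
\end{equation}
The part of the left-hand side that is linear in $Z$ is $J\,\vect(Z)$, where
\begin{equation}\label{eq:J}
J=\bigl[\,I_n\otimes r^\top\Sigma-A^\top\Sigma(y^\top\otimes I_m),\ \ \theta^{-1}A^\top\Sigma\,\bigr].
\end{equation}
The last block has rank $n$, so $J$ has full row rank. Following \cite{DZ}, define
\[
\mu=\min\{\|Z\|_F: Z\mbox{ admissible}\},\qquad
\bar\mu=\|J^\dagger A^\top\Sigma r\|,\qquad
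\eta=\sqrt{\theta^{-2}+\|y\|^2},
\]
where $J^\dagger$ is the Moore--Penrose inverse.

It is convenient to divide \eqref{eq:adm} by $\eta$. Put
\[
w=\frac1\eta\begin{pmatrix}-y\\ \theta^{-1}\end{pmatrix},\qquad
s=\frac r\eta,\qquad g=A^\top\Sigma s,\qquad P=[I_n,\ 0]\in\R^{n\times(n+1)} .
\]
Then $\|w\|=1$, $\Delta A^\top=PZ^\top$ and $\Delta b-\Delta A\,y=\eta Zw$. Hence $Z$ is admissible exactly when $F(Z)=0$, where
\begin{equation}\label{eq:F}
F(Z)=(A^\top+PZ^\top)\Sigma(s+Zw)=g+H(Z)+PZ^\top\Sigma Zw
\end{equation}
and $H(Z)=A^\top\Sigma Zw+PZ^\top\Sigma s=\eta^{-1}J\,\vect(Z)$. Thus
\[
HH^\dagger=I_n,\qquad \|H^\dagger g\|_F=\bar\mu,\qquad
\beta:=\|H^\dagger\|=\eta\|J^\dagger\| .
\]
The admissible set is closed and contains $-sw^\top$, so the minimum defining $\mu$ is attained. The following theorem is \eqref{eq:DZ}, with equality also allowed in the hypothesis.

\begin{theorem}\label{thm:main}
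If $4\eta\|J^\dagger\|\bar\mu\le1$, then
\[
\frac{2}{1+\sqrt2}\,\bar\mu\le\mu\le2\bar\mu .
\]
\end{theorem}

\begin{proof}
Apply $H^\dagger$ to $F(Z)=0$ for a minimizing $Z$. Since $H^\dagger H$ is an orthogonal projector, we get $\bar\mu\le\mu+\beta\mu^2$. Multiplying by $\bar\mu$ and using $\beta\bar\mu\le\frac14$ gives $2\bar\mu^2\le(\bar\mu+\mu/2)^2$, which is the lower bound.

For the upper bound put $\xi=2\bar\mu$, so that $\beta\xi\le\frac12$. Let $c$ minimize $\|s+c\|$ subject to $\|c\|\le\xi$. For $X\in\R^{m\times(n+1)}$ write
\[
X=dw^\top+G,\qquad d=Xw,\qquad Gw=0,\qquad \|X\|_F^2=\|d\|^2+\|G\|_F^2 .
\]

\emph{The linear system.} For a real parameter $t$, consider the equation
\begin{equation}\label{eq:lin}
X=-H^\dagger\bigl(g+P(tw+G^\top\Sigma c)\bigr),
\end{equation}
which is linear in $X$. A solution of the homogeneous equation satisfies $\|X\|_F\le\beta\xi\|G\|_F\le\frac12\|X\|_F$, so it is zero. Hence \eqref{eq:lin} has a unique solution, and this solution is affine in $t$. As $G^\top\Sigma c$ is orthogonal to $w$,
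\[
\|X\|_F\le\bar\mu+\beta\sqrt{t^2+\xi^2\|G\|_F^2}.
\]
When $|t|\le\xi\|d\|$, the right-hand side is at most $\frac12\xi+\frac12\|X\|_F$. Therefore
\begin{equation}\label{eq:key}
|t|\le\xi\|d\|\quad\Longrightarrow\quad\|X\|_F\le\xi .
\end{equation}

\emph{The quadratic equation.} If $|t|\le\xi^2$, then $\|d\|\le\xi$, because $\|d\|>\xi$ would contradict \eqref{eq:key}. So $t-d^\top\Sigma d$, a polynomial in $t$ of degree at most two, is nonpositive at $-\xi^2$ and nonnegative at $\xi^2$. Fix a root $t\in[-\xi^2,\xi^2]$. Then $|t|\le\|d\|^2\le\xi\|d\|$, and \eqref{eq:key} gives $\|X\|_F\le\xi$.

\emph{The perturbation.} By the choice of $c$ we have $\|s+c\|\le\|s+d\|$. Hence the matrix
\[
M=\frac{\Sigma(s+d)(s+c)^\top\Sigma}{\|s+d\|^2}\qquad(M=0\mbox{ if }s+d=0)
\]
satisfies $\|M\|\le1$ and $M^\top\Sigma(s+d)=\Sigma(s+c)$. Put $Z=dw^\top+MG$. Then $Zw=d$ and $\|Z\|_F\le\|X\|_F\le\xi$. Using $t=d^\top\Sigma d$ and \eqref{eq:lin}, we obtain
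\begin{align}
F(Z)&=A^\top\Sigma(s+d)+P\bigl(w\,d^\top\Sigma(s+d)+G^\top\Sigma(s+c)\bigr)\nonumber\\
&=g+H(X)+P(tw+G^\top\Sigma c)=0 .\label{eq:check}
\end{align}
Thus $Z$ is admissible and $\mu\le\xi$.
\end{proof}

The upper bound used only $\beta\xi<1$ and $\bar\mu\le(1-\beta\xi)\xi$. So the argument also applies with $\xi=2\bar\mu/(1+\sqrt{1-4\beta\bar\mu})$, the finer radius that appears within the proof in \cite{DZ}.

The next two results are not needed for Theorem~\ref{thm:main}. The first expresses the perturbation through a symmetric system of order $n$.

\begin{corollary}\label{cor:explicit}
Assume $4\eta\|J^\dagger\|\bar\mu\le1$, and put
\[
v=y/\eta,\qquad K=A-sv^\top,\qquad \rho=\|s\|\max\{\|s\|-2\bar\mu,\,0\}.
\]
For each real $t$ the system
\begin{equation}\label{eq:u}
\bigl(K^\top K+\rho(I_n-vv^\top)\bigr)u=tv-g
\end{equation}
has a unique solution $u$, and the equation $t=u^\top K^\top\Sigma Ku$ has a root with $|t|\le4\bar\mu^2$. For such a root, with $d=\Sigma Ku$, the matrix
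\begin{equation}\label{eq:Z}
Z=dw^\top+\frac{\rho}{\|s+d\|^2}\,\Sigma(s+d)\,u^\top P(I_{n+1}-ww^\top)
\end{equation}
is admissible and $\|Z\|_F\le2\bar\mu$. The second term is omitted when $\rho=0$.
\end{corollary}

\begin{proof}
The adjoint $H^*(u)=\Sigma(su^\top P+Auw^\top)$ is injective and has the same range as $H^\dagger$. So we may substitute $X=H^*(u)$ in \eqref{eq:lin}, and applying $H$ gives the equivalent equation
\[
g+H(X)+P(tw+G^\top\Sigma c)=0 .
\]
Since $Pw=-v$, we have $d=\Sigma Ku$ and $G=\Sigma s\,u^\top P(I_{n+1}-ww^\top)$. Also $s^\top(s+c)=\rho$. Hence
\[
H(dw^\top)=K^\top Ku,\qquad H(G)+PG^\top\Sigma c=\rho(I_n-vv^\top)u .
\]
The equation is therefore \eqref{eq:u}, and $dw^\top+MG$ is \eqref{eq:Z}.
\end{proof}

With $c=0$, equation \eqref{eq:lin} is already solved for $X$. This choice costs a little in the constant, but it needs only $\|J^\dagger y\|$ in place of the larger quantity $\eta\|J^\dagger\|$.

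\begin{theorem}\label{thm:weak}
If $4\|J^\dagger y\|\bar\mu\le1$, then $\mu\le\frac4{\sqrt3}\bar\mu$. If moreover $\|r\|\ge\frac4{\sqrt3}\eta\bar\mu$, then $\mu\le2\bar\mu$.
\end{theorem}

\begin{proof}
If $\bar\mu=0$, then $g=0$ and $\mu=0$. Otherwise put $\xi=2\bar\mu>0$. Since $\mu\le\|s\|$, it suffices to prove $\mu\le\xi$ when $\|s\|\ge2\xi/\sqrt3$.

Take $c=0$ in \eqref{eq:lin}. As $\|H^\dagger Pw\|_F=\|J^\dagger y\|$, we have
\[
\|X\|_F\le\frac\xi2+\frac{|t|}{2\xi}\le\xi\qquad\mbox{for }|t|\le\xi^2 .
\]
So $t=d^\top\Sigma d$ again has a root in this interval. At the root write $\|d\|=\xi\sin\phi$ with $0\le\phi\le\pi/2$. Then $\|X\|_F\le\frac\xi2(1+\sin^2\phi)$, whence $\|G\|_F\le\frac\xi2\cos^2\phi$. Moreover $s+d\ne0$, and
\[
\frac{\|s+d\|}{\|s\|}\ge1-\frac{\sqrt3}2\sin\phi\ge\frac12\cos\phi .
\]
With $M$ defined as before, $\|M\|=\|s\|/\|s+d\|$, so $\|MG\|_F\le\xi\cos\phi$. Thus $Z=dw^\top+MG$ has norm at most $\xi$, and it is admissible by \eqref{eq:check}.
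\end{proof}

\section{Condition numbers}\label{sec:cond}

The componentwise condition number formula \cite[Theorem 2]{DZ} was derived with the dual techniques of \cite{BG}. It can also be read off from \eqref{eq:J}. This is the usual direct argument (compare \cite{CDW,LiWang,LWY}), and we claim no novelty for it.

Let $x$ solve \eqref{eq:ILS} and let $r=b-Ax$. Denote by $\delta x$ the derivative of $x$ in the direction $(\delta A,\delta b)$. For $L\in\R^{n\times k}$ and a norm $\|\cdot\|_\nu$ on $\R^k$ with dual norm $\|\cdot\|_{\nu*}$, the condition number of $L^\top x$ is
\[
\kappa=\max\bigl\{\|L^\top\delta x\|_\nu:\ |\delta A|\le|A|,\ |\delta b|\le|b|\bigr\},
\]
where the inequalities hold entrywise. Put $D_A=\mathrm{diag}(\vect(A))$, $D_b=\mathrm{diag}(b)$ and
\[
W=(A^\top\Sigma A)^{-1}A^\top\Sigma,\qquad
V=(A^\top\Sigma A)^{-1}\otimes(\Sigma r)^\top-x^\top\otimes W .
\]

\begin{theorem}
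With this notation,
\[
\kappa=\max_{\|u\|_{\nu*}=1}\bigl\|[VD_A,\ WD_b]^\top Lu\bigr\|_1 .
\]
For the infinity norm, $\kappa=\bigl\|\,|L^\top V|\,\vect(|A|)+|L^\top W|\,|b|\,\bigr\|_\infty$.
\end{theorem}

\begin{proof}
Take $y=x$ and $\theta=1$ in \eqref{eq:J}. Differentiating \eqref{eq:normal} gives $A^\top\Sigma A\,\delta x=J\,\vect[\delta A,\delta b]$, that is, $\delta x=V\vect(\delta A)+W\delta b$. So $L^\top\delta x$ ranges over the vectors $Tz$ with $\|z\|_\infty\le1$, where $T=L^\top[VD_A,\ WD_b]$. Hence
\[
\kappa=\max_{\|z\|_\infty\le1}\ \max_{\|u\|_{\nu*}=1}u^\top Tz=\max_{\|u\|_{\nu*}=1}\|T^\top u\|_1 .
\]
For the infinity norm, this is the largest absolute row sum of $T$.
\end{proof}

\section{An example}\label{sec:ex}

Take $m=n=p=1$, $q=0$ and $A=\theta=1$. By choosing $y$ and $b$, we can prescribe any $v=y/\eta\in(-1,1)$ and any $s\in(0,1)$. Here $F(Z)=(1+\Delta A)(s+Zw)$, so the admissible set is a pair of lines at distances $1$ and $s$ from the origin. Thus $\mu=s$. Also
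\[
H(Z)=(s-v)\Delta A+\sqrt{1-v^2}\,\Delta b,\qquad h:=\|H\|=\sqrt{1+s^2-2sv},
\]
and therefore
\[
\mu/\bar\mu=h,\qquad 4\eta\|J^\dagger\|\bar\mu=4s/h^2 .
\]

Fix $s<1$ and let $v\to-1$. Then $h\to1+s$, and the strict hypothesis in \eqref{eq:DZ} eventually holds. Letting $s\to1$ shows that the constant $2$ cannot be lowered.

Next fix $s<3-2\sqrt2$ and let $v\to1$. Then $h\to1-s$, and the hypothesis eventually holds because $4s<(1-s)^2$. Letting $s\to3-2\sqrt2$ shows that the constant $2/(1+\sqrt2)=2\sqrt2-2$ cannot be raised.

This example has $q=0$. We make no sharpness claim for the subclass $pq>0$.

\section{Concluding remarks}\label{sec:con}

Under the smallness assumption of Diao and Zhou, the factor-two bound for the ILS backward error follows from one linear system and one scalar quadratic equation. The resulting perturbation \eqref{eq:Z} has rank at most two. Once $\bar\mu$ is known, it is obtained from one $n\times n$ system with two right-hand sides and the quadratic formula. We have not studied the effect of rounding errors on this computation, nor whether the constant $4/\sqrt3$ in Theorem~\ref{thm:weak} is optimal.

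\begin{thebibliography}{99}

\bibitem{Argyros}
I.~K. Argyros.
\newblock Quadratic equations and applications to Chandrasekhar's and related equations.
\newblock {\em Bull. Austral. Math. Soc.}, 32:275--292, 1985.

\bibitem{BG}
M.~Baboulin and S.~Gratton.
\newblock Using dual techniques to derive componentwise and mixed condition numbers for a linear function of a linear least squares solution.
\newblock {\em BIT}, 49(1):3--19, 2009.

\bibitem{BHP}
A.~Bojanczyk, N.~J. Higham, and H.~Patel.
\newblock Solving the indefinite least squares problem by hyperbolic QR factorization.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 24(4):914--931, 2003.

\bibitem{CGS}
S.~Chandrasekaran, M.~Gu, and A.~H. Sayed.
\newblock A stable and efficient algorithm for the indefinite linear least-squares problem.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 20(2):354--362, 1999.

\bibitem{Chang}
X.-W. Chang and D.~Titley-Peloquin.
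\newblock Backward perturbation analysis for scaled total least-squares problems.
\newblock {\em Numer. Linear Algebra Appl.}, 16(8):627--648, 2009.

\bibitem{CDW}
F.~Cucker, H.~Diao, and Y.~Wei.
\newblock On mixed and componentwise condition numbers for Moore--Penrose inverse and linear least squares problems.
\newblock {\em Math. Comp.}, 76(258):947--963, 2007.

\bibitem{DZ}
H.-A. Diao and T.-Y. Zhou.
\newblock Backward error and condition number analysis for the indefinite linear least squares problem.
\newblock arXiv:1612.06655, 2016.

\bibitem{DZ2}
H.~Diao and T.~Zhou.
\newblock Linearised estimate of the backward error for equality constrained indefinite least squares problems.
\newblock {\em East Asian J. Appl. Math.}, 9(2):270--279, 2019. arXiv:1801.09366.

\bibitem{GJT}
S.~Gratton, P.~Jir\'anek, and D.~Titley-Peloquin.
\newblock On the accuracy of the Karlson--Wald\'en estimate of the backward error for linear least squares problems.
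\newblock {\em SIAM J. Matrix Anal. Appl.}, 33(3):822--836, 2012.

\bibitem{Grcar}
J.~F. Grcar.
\newblock Optimal sensitivity analysis of linear least squares.
\newblock Report LBNL-52434, Lawrence Berkeley National Laboratory, 2003.

\bibitem{Hallman}
E.~Hallman.
\newblock A variational equation and lower bound for the linear least-squares backward error.
\newblock arXiv:2605.09211, 2026.

\bibitem{KW}
R.~Karlson and B.~Wald\'en.
\newblock Estimation of optimal backward perturbation bounds for the linear least squares problem.
\newblock {\em BIT}, 37(4):862--869, 1997.

\bibitem{LiWang}
H.~Li and S.~Wang.
\newblock On the partial condition numbers for the indefinite least squares problem.
\newblock arXiv:1605.05164, 2016.

\bibitem{LWY}
H.~Li, S.~Wang, and H.~Yang.
\newblock On mixed and componentwise condition numbers for indefinite least squares problem.
\newblock {\em Linear Algebra Appl.}, 448:104--129, 2014.

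\bibitem{LiuZhao}
X.-G. Liu and N.~Zhao.
\newblock Linearization estimates of the backward errors for least squares problems.
\newblock {\em Numer. Linear Algebra Appl.}, 19(6):954--969, 2012.

\bibitem{WKS}
B.~Wald\'en, R.~Karlson, and J.-G. Sun.
\newblock Optimal backward perturbation bounds for the linear least squares problem.
\newblock {\em Numer. Linear Algebra Appl.}, 2(3):271--286, 1995.

\end{thebibliography}
\end{document}
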